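\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\Ex}{\mathsf{Ex}}

\title{\bf The Cost of Repeating: \\ A Short Proof of the Message Gap for Rumor Spreading in Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Gripon, Skachek, and Rabbat on asynchronous rumor spreading in strongly connected digraphs with $n$ nodes. When the degrees and the number of rumors are bounded, forwarding without repeating delivers every rumor in $O(n)$ transmissions, while classical forwarding and network coding need $\omega(n)$ transmissions to serve each node with probability tending to one. We prove this in a few lines. One inequality, valid from the first transmission to the last, shows that the expected number of uninformed nodes decays at most geometrically. It covers both slower algorithms and any number of rumors, with no stopping time and no reduction. Applied to a suitable subset of nodes, the same argument works for arbitrary degrees: for $n\ge3$ and each $s$, some node lacks a rumor after $s$ transmissions with probability at least $(1-3/n)^s$. We also recover the original quantitative bound for every $n\ge4$ and each $s$; that bound fails for $n=2,3$.
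\end{abstract}

\section{Introduction}

Several rumors are placed at the nodes of a strongly connected digraph, and the nodes pass them on, one message at a time, until everyone has all of them. How many messages does this take? Gripon, Skachek, and Rabbat~\cite{GSR} compare classical push forwarding (\texttt{for}), a network coding approach (\texttt{nca}), and forwarding without repeating (\texttt{fwr}), in which no rumor crosses an edge twice. Their main result is a gap. With bounded degrees and a bounded number of rumors, almost sure covering takes $\Theta(n)$ asynchronous transmissions under \texttt{fwr}, and $\omega(n)$ under the other two algorithms.

The upper bound is a count of edges, so the substance is the lower bound. The proof in~\cite{GSR} reduces \texttt{nca} to \texttt{for} and many rumors to one. It then stops the process when half of the nodes are informed, picks a node that is still uninformed, and follows it from there. The reductions are argued informally, the chosen node depends on the run, and the last step uses $1-y\le e^{-y}$ in the wrong direction. We know of no other proof of this result. Our aim is a complete proof that needs none of these steps.

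Related ideas appear in several places. On the complete graph, push is a coupon collector process (see Daknama, Panagiotou, and Reisser~\cite{DPR}), and Karp et al.~\cite{Karp} study how far other protocols can reduce the number of messages. Acan et al.~\cite{Acan} show that asynchronous push--pull takes expected time $\Omega(\log n)$ on every connected graph. A bound on time does not by itself bound transmissions, since a node with nothing to send stays silent. With one rumor, \texttt{for} is also the colonization process of Kopfov\'a and Tkadlec~\cite{KT}. Gossip with network coding is due to Deb, M\'edard, and Choute~\cite{Deb}, and our way of tracking one rumor in it is a special case of Haeupler's projection method~\cite{Haeupler}.

Our argument is as follows. Suppose that $a$ nodes are informed, $b=n-a$ are not, and all in-degrees are at most $d$. The probability $p$ that the next transmission informs a new node satisfies $pa\le db$, and trivially $pb\le b$. Adding the two gives
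\[
p\le (d+1)\,b/n \;.
\]
Thus each transmission removes, in expectation, at most a fraction $(d+1)/n$ of the uninformed nodes, and $O(n)$ transmissions leave a constant fraction of them. We obtain these results:
\begin{itemize}
\item The computation above proves the gap of~\cite{GSR} (Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}).
\item Counting only the nodes of a well-chosen set replaces $d+1$ by $3$ on every strongly connected digraph with $n\ge3$ (Theorem~\ref{thm:free}). The lower bound therefore needs no assumption on degrees. We also deduce the explicit inequality of~\cite[Theorem~5]{GSR} for all $n\ge4$, which is the best possible range (Corollary~\ref{cor:exact}).
\end{itemize}
For the weaker goal of expected covering, the lower bound in~\cite{GSR} is argued for chain graphs only. Appendix~\ref{app:chain} gives a short proof for chains, and shows that the bound does not extend to all bounded-degree families.

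The proofs rely on no outside results. The bounds for \texttt{fwr} and their counting proofs are those of~\cite{GSR}, and Lemma~\ref{lem:step} sharpens a one-step estimate used there. Lemma~\ref{lem:avg} is the standard recursion behind coupon collecting and multiplicative drift~\cite{DJW}. Passing to a smallest set that satisfies a density condition is a familiar device of extremal graph theory.

\section{Notation, Assumptions, and Problem Formulation}

Let $\graph=(\cV,\edges)$ be a strongly connected digraph without loops on $n\ge2$ vertices. We write $d^{in}(v)$ and $d^{out}(v)$ for the degrees of $v$, and $d^{in}(\graph)$ and $d^{out}(\graph)$ for their maxima. For $v\in\cV$ and $B\subseteq\cV$, put
\[
r(v)=\sum_{u\,:\,(u,v)\in\edges}\frac1{d^{out}(u)}
\qquad\text{and}\qquad
r(B)=\sum_{v\in B}r(v)\;.
\]
(In evolutionary graph theory, $r(v)$ is called the temperature of $v$~\cite{LHN}.) Clearly $0<r(v)\le d^{in}(v)$ and $r(\cV)=n$.

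There are $m\ge1$ rumors, or \emph{bitstrings}, each starting at one arbitrary vertex. In the \emph{synchronous} model, every vertex may send one message to one successor in each round. In the \emph{asynchronous} model, a vertex may do so when its clock ticks. The clocks are independent rate-1 Poisson processes, so successive ticks occur at independent uniform vertices. Only a tick at which a message is sent counts as a \emph{transmission}.

Let $P^*_s(v)$ be the probability that $v$ obtains all the bitstrings within the first $s$ transmissions. We measure the three covering problems of~\cite{GSR} as the proofs in that paper do. On a family of graphs with $n\to\infty$, a budget of $s=s(\graph)$ transmissions achieves:
\begin{enumerate}
\item \textbf{Expected covering} if, for each vertex and each bitstring it initially lacks, the expected number of receptions within the budget is at least one.
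\item \textbf{Almost sure covering} if $\min_v P^*_s(v)\to1$.
\item \textbf{Sure covering} if, in every run, all vertices obtain all bitstrings within the budget.
\end{enumerate}
A lower bound for almost sure covering also applies to the harder goal of serving all vertices simultaneously with probability tending to one.

\section{Algorithms}

\subsection{Classical forwarding (\texttt{for})}

A vertex that holds at least one bitstring sends a uniformly chosen one to a uniformly chosen successor.

\subsection{The network coding approach (\texttt{nca})}

Bitstrings are vectors over a finite field, and a message is a linear combination of them, together with its coefficients. A vertex sends a random linear combination of the messages it holds to a uniformly chosen successor. It decodes once its coefficient vectors have rank $m$. It will not matter whether a vertex holding nothing stays silent or sends the zero vector.

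We treat \texttt{for} and \texttt{nca} together. Fix a bitstring $c$ and let $x$ be its initial holder. A message \emph{involves} $c$ if it equals $c$ (in \texttt{for}) or gives $c$ a nonzero coefficient (in \texttt{nca}). A vertex is \emph{informed} if it holds such a message. Let $I_t$ be the set of informed vertices after $t$ asynchronous transmissions, so that $I_0=\{x\}$. An uninformed vertex has not obtained all the bitstrings, and it cannot inform another vertex.

\begin{lemma}\label{lem:step}
In asynchronous \texttt{for} or \texttt{nca}, condition on the first $t$ transmissions. The next one uses a given edge $(u,v)$ with $u\in I_t$ with probability at most $1/(|I_t|\,d^{out}(u))$. Hence it informs a vertex of a given set $B\subseteq\cV\setminus I_t$ with probability at most $r(B)/|I_t|$.
\end{lemma}

\begin{proof}
The next sender is uniform among the vertices that would transmit at a tick, and these include all of $I_t$. It picks a uniform successor. For the second claim, sum over the edges from $I_t$ to $B$.
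\end{proof}

\subsection{Forwarding without repeating (\texttt{fwr})}

A vertex considers the pairs consisting of a bitstring it holds and a successor to which it has not yet sent that bitstring. If there is such a pair, it chooses one uniformly and makes that transmission. It may also skip pairs for which it knows that the successor has the bitstring; this affects nothing below.

\section{Synchronous time setting}

For completeness we recall the synchronous bound of~\cite{GSR}, which is not used later. Let $D_c(\graph)$ be the largest distance from the initial holder of a bitstring to another vertex.

\begin{theorem}
Every algorithm needs at least $D_c(\graph)$ rounds to cover $\graph$, and \texttt{fwr} needs at most $m\,d^{out}(\graph)\,D_c(\graph)$.
\end{theorem}

\begin{proof}
Information advances by at most one edge per round. Under \texttt{fwr}, a vertex transmits in every round in which a successor lacks one of its bitstrings, and it transmits at most $m\,d^{out}(\graph)$ times in all. So a bitstring waits at most that many rounds at each step of a shortest path.
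\end{proof}

\section{Asynchronous time setting}

\begin{theorem}\label{thm:fwr}
Each covering problem requires at least $n-1$ transmissions, and \texttt{fwr} achieves sure covering with at most $m|\edges|\le mn\,d^{out}(\graph)$ transmissions.
\end{theorem}

\begin{proof}
A transmission has one receiver, and $n-1$ vertices initially lack $c$. (For almost sure covering in the limiting sense above, the resulting bound is to be read as $(1-o(1))(n-1)$.) Under \texttt{fwr}, each bitstring crosses each edge at most once. Transmissions cease only when the set of holders of each bitstring is closed under taking successors, and by strong connectivity each such set is then $\cV$.
\end{proof}

We turn to \texttt{for} and \texttt{nca}. Fix a set $W\subseteq\cV$ containing $x$ and at least one other vertex; for the main result, $W=\cV$. Given the first $t$ transmissions, write
\[
A=W\cap I_t\;,\qquad B=W\setminus I_t\;,\qquad a=|A|\;,\qquad b=|B|\;,
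\]
and let $p$ be the conditional probability that the next transmission informs a vertex of $B$. By Lemma~\ref{lem:step}, and because $p\le1$,
\begin{equation}\label{eq:two}
pa\le r(B)\qquad\text{and}\qquad pb\le b\;.
\end{equation}

\begin{lemma}\label{lem:avg}
Let $0\le\gamma\le1$, and suppose that $p\le\gamma b$ always holds. Then for each $s$ there is a vertex $v$ with $P^*_s(v)\le1-(1-\gamma)^s$.
\end{lemma}

\begin{proof}
After one more transmission, the expected size of $B$ is $b-p\ge(1-\gamma)b$. By induction,
\[
\sum_{v\in W\setminus\{x\}}P(v\notin I_s)=\Ex\,|W\setminus I_s|\ge(|W|-1)(1-\gamma)^s\;.
\]
Take the largest term of the sum.
\end{proof}

\begin{theorem}\label{thm:main}
Run \texttt{for} or \texttt{nca} asynchronously on $\graph$, with any number of bitstrings. For each $s$ there is a vertex $v$ with
\[
P^*_s(v)\le1-\left(1-\frac{d^{in}(\graph)+1}{n}\right)^{s}.
\]
\end{theorem}

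\begin{proof}
Take $W=\cV$. Adding the inequalities~\eqref{eq:two} gives $pn\le r(B)+b\le(d^{in}(\graph)+1)\,b$. Apply Lemma~\ref{lem:avg}.
\end{proof}

The main result of~\cite{GSR} follows.

\begin{corollary}\label{cor:gap}
Consider the asynchronous model on a family of strongly connected digraphs with bounded in- and out-degree and a bounded number of bitstrings. Almost sure covering takes $\Theta(n)$ transmissions under \texttt{fwr}, and $\omega(n)$ under \texttt{for} and under \texttt{nca}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:fwr} handles \texttt{fwr}. Let $d$ bound the in-degrees. If $s\le Cn$ along a subsequence, then along it Theorem~\ref{thm:main} gives $\limsup\min_vP^*_s(v)\le1-e^{-C(d+1)}<1$.
\end{proof}

This completes the proof of the gap. A different choice of $W$ removes the degrees from the lower bound.

\begin{theorem}\label{thm:free}
Let $n\ge3$, and run \texttt{for} or \texttt{nca} asynchronously on $\graph$, with any number of bitstrings. For each $s$ there is a vertex $v$ with
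\[
P^*_s(v)\le1-(1-3/n)^s\;.
\]
\end{theorem}

\begin{proof}
Let $W$ be a smallest set that contains $x$ and satisfies
\begin{equation}\label{eq:W}
2r(W)+|W|\le\frac3n\,|W|^2\;.
\end{equation}
Such a set exists because $\cV$ gives equality, and $W\ne\{x\}$ because $2r(x)+1>1\ge3/n$. If $b=0$, then $p=0$. Otherwise $A$ is a smaller set containing $x$, so it violates~\eqref{eq:W}. Using~\eqref{eq:two}, and then subtracting the inequality for $A$ from the one for $W$, we get
\[
p\,(2a+b)\;\le\;2r(B)+b\;\le\;\frac3n\left((a+b)^2-a^2\right)\;=\;\frac{3b}{n}\,(2a+b)\;.
\]
Thus $p\le3b/n$, and Lemma~\ref{lem:avg} applies.
\end{proof}

Consequently, the $\omega(n)$ bound in Corollary~\ref{cor:gap} holds on every family of strongly connected digraphs, and the gap needs only bounded out-degree and bounded $m$. We also recover the inequality stated for \texttt{for} in~\cite[Theorem~5]{GSR}.

\begin{corollary}\label{cor:exact}
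Let $n\ge4$, and run \texttt{for} or \texttt{nca} asynchronously on $\graph$, with any number of bitstrings. For each $s$ there is a vertex $v$ with
\[
P^*_s(v)\;\le\;1-\exp\left(-\frac{2s\,d^{out}(\graph)}{n}\right)\;\le\;1-\exp\left(-\frac{2s\,d^{out}(\graph)\,d^{in}(v)}{n}\right).
\]
\end{corollary}

\begin{proof}
The concave function $1-3y-e^{-4y}$ is nonnegative at $0$ and at $1/7$, so $1-3/n\ge e^{-4/n}$ for $n\ge7$. Theorem~\ref{thm:free} therefore settles the case $d^{out}(\graph)\ge2$, $n\ge7$. This leaves directed cycles and graphs on four to six vertices, which are checked in Appendix~\ref{app:small}.
\end{proof}

In these statements $v$ may depend on $s$, but it is fixed before the run. If $v$ may depend on the run, as in the proof in~\cite{GSR}, then the last vertex to obtain all the bitstrings satisfies the first inequality for all $s$ at once. Table~\ref{table} collects the conclusions.

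\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \texttt{for} and \texttt{nca} & \texttt{fwr}\\
\hline
Expected covering & $\Omega(n^{3/2})$ on chains & $\Theta(n)$\\
\hline
Almost sure covering & $\omega(n)$ & $\Theta(n)$\\
\hline
Sure covering & no finite budget if $n\ge4$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}
\caption{Asynchronous transmissions on strongly connected digraphs. The last column assumes bounded out-degree and bounded $m$.}
\label{table}
\end{table}

\appendix

\section{Remaining cases of Corollary~\ref{cor:exact}}\label{app:small}

Write $D=d^{out}(\graph)$. By Lemma~\ref{lem:avg}, it suffices to find $W$ and $\gamma$ with $p\le\gamma b$ and $1-\gamma\ge e^{-2D/n}$.

\begin{itemize}
\item \emph{$D=1$.} The graph is a directed cycle. Take $W=\cV$. If $b\ge1$, exactly one edge leaves $I_t$, so $p\le1/a\le b/(n-1)$. Moreover, $1-\frac1{n-1}\ge e^{-1/(n-2)}\ge e^{-2/n}$ for $n\ge4$.

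\item \emph{$D\ge3$.} The concave function $1-3y-e^{-6y}$ is nonnegative at $0$ and at $1/4$, so Theorem~\ref{thm:free} suffices.

\item \emph{$D=2$ and $n\in\{4,5\}$.} Here $\gamma=1/2$ suffices, and each $r(v)$ is a positive multiple of $1/2$. If $r(v)=1/2$ for some $v\ne x$, take $W=\{x,v\}$. Otherwise $r(\cV)=n$ forces $r(v)=1$ for all but at most one $v\ne x$. Let $W$ consist of $x$ and two such vertices. Then $p\le1$ when $b=2$, and $p\le1/2$ by~\eqref{eq:two} when $b=1$.

\item \emph{$D=2$ and $n=6$.} In the proof of Theorem~\ref{thm:free}, replace the right side of~\eqref{eq:W} by $0.46\,|W|^2+1.5$. The set $\cV$ satisfies this condition, as $18\le18.06$. The set $\{x\}$ does not, as $2r(x)+1\ge2>1.96$. The added constant cancels in the subtraction, so $p\le0.46\,b$. Finally, $0.54>e^{-2/3}$.
\end{itemize}

The restriction $n\ge4$, which is absent from~\cite{GSR}, is necessary. Run \texttt{for} with one bitstring on a directed cycle. For $n=2$, both vertices are informed after one transmission. For $n=3$, two vertices are informed after one transmission, and the third is uninformed after $s\ge1$ transmissions with probability $2^{1-s}$. This is less than $e^{-2s/3}$ for large $s$, since $\ln2>2/3$.

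\section{Expected covering on chains and trees}\label{app:chain}

The next theorem strengthens the $\omega(n)$ bound for chains in~\cite[Appendix~E]{GSR}. For \texttt{nca} we count every received message involving $c$ as a reception of $c$, which can only make expected covering easier.

\begin{theorem}
On the chain with $n$ vertices and edges in both directions, expected covering by asynchronous \texttt{for} or \texttt{nca} requires at least $\sqrt{(n-1)^3/24}$ transmissions.
\end{theorem}

\begin{proof}
The set $I_t$ is an interval, so at most two edges leave it. By Lemma~\ref{lem:step}, its size $k$ grows with probability at most $2/k$, and so $k^2$ grows in expectation by at most $2(2k+1)/k\le6$. Hence $\Ex\,|I_t|^2\le1+6t$.

Let $v$ be an end of the chain at distance $\ell\ge(n-1)/2$ from $x$. Transmission $t+1$ can bring $v$ a message involving $c$ only if $|I_t|\ge\ell$, and it then does so with probability at most $1/\ell$. By Markov's inequality, the expected number of such receptions in $s$ transmissions is at most $\sum_{t<s}(1+6t)/\ell^3\le3s^2/\ell^3$. Expected covering requires this to be at least one.
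\end{proof}

The first row of~\cite[Table~1]{GSR} cannot be read as a claim about every bounded-degree family, as the following example shows.

\begin{theorem}
On a complete binary tree of depth at least two, with edges in both directions and a single bitstring at the root, asynchronous \texttt{for} achieves expected covering with $6n$ transmissions.
\end{theorem}

\begin{proof}
Let $L$ be the number of leaves. The informed non-leaves form a subtree containing the root; let $k$ be its size. Of the $2k$ edges from these vertices to their children, $k+1$ end at a leaf or at an uninformed non-leaf. At most $2k+1$ vertices are informed, and out-degrees are at most $3$, so the next transmission uses one of these $k+1$ edges with probability at least $1/6$. Among $6n$ transmissions, at least $n$ are of this kind in expectation, and at most $n-L$ inform a new non-leaf. The leaves thus receive at least $L$ messages in expectation, and by symmetry each receives at least one.

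Now let $v$ be a non-leaf, let $z$ be a leaf below it, and let $u$ be the parent of $z$, so that $d^{out}(u)=3$. The path from the root to $u$ contains $v$ and a neighbor $u'$ of $v$. Since $u'$ is informed whenever $u$ is, the edge $(u',v)$ is at every step at least as likely to be used as $(u,z)$. So $v$ also receives at least one message in expectation.
\end{proof}

\end{document}
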